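# The Ordered Sweep Rule: Stronger Proportionality and Monotonicity than Expanding Approvals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Expanding Approvals Rule (EAR) of Aziz and Lee satisfies generalised proportionality for solid coalitions (PSC) under the Droop quota. It also never unseats a winner who is moved up past losers only. We give a deterministic polynomial-time rule that has both properties for weak orders and every committee size, and has three more that EAR lacks. First, it satisfies a weak-order extension of Strong-PSC, which protects coalitions that are only nearly solid. Second, it satisfies later-no-harm. Third, when ballots have no ties except among unranked candidates, a winner who is moved up past any candidates is never the only winner to lose a seat. The rule uses a fixed order of the candidates, so it is not neutral. It is not fully candidate monotone, and we do not settle whether a deterministic PSC rule can be.

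## 1 Introduction

> Most importantly, whether there is a resolute voting rule satisfying PSC and candidate monotonicity is still open. —Peters (2024)

We study elections in which $n$ voters rank $m$ candidates and $k$ candidates are chosen. The standard test of proportional representation (PR) in this setting is Dummett's (1984) proportionality for solid coalitions. The single transferable vote (STV) passes this test, but it can unseat a winner because her support has grown. Woodall (1997) asked whether the political virtues of STV can be kept by a more monotonic rule.

Aziz and Lee (2020) responded with EAR. It runs in polynomial time, satisfies generalised Droop-PSC on weak orders, and protects a winner who overtakes only losers. Brill and Peters (2023) showed that it also satisfies rank-PJR+. Peters (2024) obtained full candidate monotonicity together with PSC, but only for lotteries and for rules that return many committees.

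EAR gives up two virtues of STV. One is later-no-harm. The other is Strong-PSC, a strengthening of PSC that STV satisfies and EAR fails (Aziz, Guo and Lederer, 2026). EAR also offers no protection once the promoted winner overtakes another winner. It may then replace her by a loser and leave the rest of the committee untouched.

**Contributions.** We introduce the *Ordered Sweep Rule* (OSR) and prove the following for every $k$ (Theorem 1).

1. On weak orders, OSR runs in polynomial time and satisfies generalised Strong-PSC, an axiom that implies both generalised Droop-PSC and Strong-PSC.
2. On weak orders, it satisfies non-crossing candidate monotonicity and later-no-harm.
3. On ballots with no ties except among unranked candidates, a reinforced winner keeps her seat unless another winner loses a seat too. She may overtake any candidates, on any number of ballots.

To our knowledge, no earlier deterministic rule was known to combine Strong-PSC with non-crossing monotonicity, or PSC with the third property. The result has costs: OSR is not neutral, and we do not obtain rank-PJR+. Like EAR, it fails full candidate monotonicity.

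## 2 Model and Axioms

### 2.1 Model

Let $N=\{1,\dots,n\}$ be the voters, $C$ the set of $m$ candidates, and $1\le k\le m$. Voter $i$ reports a weak order $\succsim_i$ on $C$. A rule returns one committee $W\subseteq C$ of size $k$, whose members are the *winners*.

Voter $i$ *lists* $x$ if $x$ is not in her last indifference class. We write $U_i(x)=\{y: y\succ_i x\}$. A ballot is *truncated* if all its classes except possibly the last are singletons. Linear orders are truncated ballots in this sense.

### 2.2 PR under Strict Preferences

**Definition 1 (Strong-PSC; Aziz, Guo and Lederer, 2026).** Let preferences be linear. A committee $W$ satisfies *Strong-PSC* if the following holds for all $N'\subseteq N$, disjoint $X,Z\subseteq C$ and integers $\ell\ge1$. If every voter in $N'$ ranks all of $X$ above all of $C\setminus(X\cup Z)$, and $|N'|>(\ell+|Z|)\,n/(k+1)$, then $|W\cap X|\ge\min\{\ell,|X|\}$.

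The case $Z=\emptyset$ is Droop-PSC. Under Droop-PSC, a single outsider ranked among the members of $X$ can cancel the whole claim of a coalition. Under Strong-PSC, each outsider costs one quota.

### 2.3 Candidate Monotonicity Axioms

Following Aziz and Lee, voter $i$ *reinforces* $c$ by changing $\succsim_i$ to $\succsim_i'$ if:

- the order of the other candidates is unchanged;
- $c\succsim_i d$ implies $c\succsim_i' d$, and $c\succ_i d$ implies $c\succ_i' d$;
- $c$ *crosses* at least one candidate $d$, meaning that $d\succsim_i c$ and $c\succ_i' d$.

We allow any number of voters to reinforce $c$ at once.

**Definition 2.** Suppose that a winner $c$ is reinforced.

- *Candidate Monotonicity (CM)* requires that $c$ still wins.
- *Non-Crossing Candidate Monotonicity (NCCM)* requires this when $c$ crosses no other winner.
- *No-Swap Candidate Monotonicity (NSCM)* requires this when all the other winners still win.

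CM and NCCM are from Aziz and Lee. For linear orders, they note that NCCM is equivalent to their rank respecting candidate monotonicity (RRCM). NSCM is introduced here. The three axioms coincide for $k=1$.

**Definition 3.** A rule satisfies *later-no-harm* if a winner $c$ still wins whenever a voter changes only the order among the candidates she ranks strictly below $c$.

**Lemma 1.** Suppose that voter $i$ reinforces $c$, and let $x\ne c$.

(a) The new ballot lists $c$, and $U_i'(c)\subseteq U_i(c)$.

(b) We have $U_i(x)\subseteq U_i'(x)$. If the new ballot lists $x$, so does the old one.

(c) If $c$ does not cross $x$, then $U_i'(x)=U_i(x)$, and $x$ is listed on both ballots or on neither.

*Proof.* The statements about $U_i$ follow directly from the definition. The new ballot lists $c$ because $c\succ_i' d$ for some crossed candidate $d$. If $x\succ_i' y$ then $x\succ_i y$, which gives the rest of (b).

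For (c), suppose that $x\succ_i y$. If $y\neq c$, then $x\succ_i' y$. If $y=c$, then $x\succsim_i' c\succ_i' d$, because $x$ is not crossed. In both cases the new ballot lists $x$. ∎

## 3 PR under Generalised Preference Relations

**Definition 4 (Generalised Strong-PSC).** Let $N'\subseteq N$, and let $X,Z\subseteq C$ be disjoint. Suppose that $x\succsim_i y$ for all $i\in N'$, $x\in X$ and $y\notin X\cup Z$. Put
$$\bar X=\{y\in C\setminus Z:\ y\succsim_i x\text{ for some } i\in N',\ x\in X\}.$$
A committee $W$ satisfies *generalised Strong-PSC* if, for all such $N',X,Z$ and all integers $\ell\ge1$,
$$|N'|>(\ell+|Z|)\frac{n}{k+1}\quad\Longrightarrow\quad X\subseteq W\ \text{ or }\ |W\cap\bar X|\ge\ell .$$

The form of the conclusion is taken from inclusion PSC (Aziz and Lee, 2021).

**Proposition 1.** Generalised Strong-PSC implies generalised Droop-PSC. For linear orders it is equivalent to Strong-PSC.

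*Proof.* For nonempty $N'$ we have $X\subseteq\bar X$, so the conclusion gives $|W\cap\bar X|\ge\min\{\ell,|X|\}$. If $Z=\emptyset$, then $N'$ is a generalised solid coalition for $X$. The set $\bar X$ then consists of the candidates that some voter in $N'$ weakly prefers to her $|X|$-th candidate. This is the requirement of generalised Droop-PSC. For linear orders, $\bar X=X$. ∎

## 4 The Case of EAR

EAR gives each voter weight one. At level $j$, a voter approves every candidate she likes at least as much as her $j$-th candidate. While some unelected candidate has approval weight at least a quota $\bar q$, EAR elects the rank-maximal such candidate and scales down its approvers' weights by $\bar q$ in total. Otherwise it increases $j$. The default quota is
$$\bar q=\frac{n}{k+1}+\frac1{m+1}\left(\left\lfloor\frac n{k+1}\right\rfloor+1-\frac n{k+1}\right).$$

**Proposition 2.** On linear orders, EAR fails NSCM and later-no-harm.

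*Proof.* Let $k=2$ and consider the following eleven voters, for whom $\bar q=67/18$.

| Voters | Ballot |
|---|---|
| 4 | $x,z,c,p,r$ |
| 3 | $z,x,c,p,r$ |
| 2 | $p,x,c,z,r$ |
| 2 | $r,x,c,z,p$ |

EAR elects $x$ at level 1, leaving the first four voters with total weight $5/18$. At levels 2 and 3, candidate $z$ has weight $3+5/18<\bar q$. At level 3 only $c$ reaches the quota, so the outcome is $\{x,c\}$.

Now let one of the first four voters move $c$ to the top. Nobody is elected at level 1. At level 2, $x$ has weight 11 and $z$ has weight 6, and $x$ is rank-maximal. After $x$ is elected, $z$ has weight $6(11-\bar q)/11=131/33>\bar q$. The outcome is $\{x,z\}$, so $c$ alone has been replaced.

For later-no-harm, let $k=1$. Take three ballots $b,d,c,a$, two ballots $a,d,c,b$ and two ballots $c,a,d,b$. EAR elects $a$ at level 2. If one ballot $a,d,c,b$ becomes $a,b,d,c$, it elects $b$. ∎

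**Remark 1.** RRCM protects a reinforced winner when the ranks of the other winners do not change. If rank means the index of the indifference class, as in the arXiv version of Aziz and Lee's paper, then EAR fails RRCM on weak orders.

To see this, give each of the eleven voters above a new private first choice, which all other voters put at the bottom. Now $\bar q=188/51$. Let voter 1 change the beginning of her ballot from $d_1,x,z,\{c,p\},r$ to $\{d_1,c\},x,z,p,r$. The rank of $x$ stays 2. The same counts, one level later, change the outcome from $\{x,c\}$ to $\{x,z\}$. We therefore use NCCM as the benchmark for weak orders.

## 5 The Ordered Sweep Rule (OSR)

OSR is a transfer rule with two particular features. Eliminations follow an order $L$ on $C$ that is fixed before the vote. Votes are transferred gradually, so a candidate is paid for by the first votes that reach her.

We use the quota
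$$q=\frac{n}{k+1}+\frac{1}{k(k+1)}.$$
Then $(k+1)q>n$. Moreover, for integers $v$ and $1\le j\le k$,
$$v>\frac{jn}{k+1}\quad\Longrightarrow\quad v\ge\frac{jn+1}{k+1}\ge jq. \tag{1}$$

A candidate is *open*, *elected* or *eliminated*. In the last two cases she is *closed*.

The vote of voter $i$ consists of *slices* $(i,s)$ for $s\in[0,1]$, with total length one. A slice is *spent* or *unspent*. When an unspent slice is *visited*, its *record* is set to the current set of closed candidates.

An unspent slice of voter $i$ *supports* an open candidate $x$ if it has been visited, $i$ lists $x$, and its record contains $U_i(x)$. A slice may thus support several tied candidates. The *support* of $x$ is the total length of the slices supporting $x$.

In a *sweep*, $s$ increases continuously from 0 to 1. At each position $s$, two things happen in turn.

1. While some open candidate has support $q$, the first such candidate in $L$ is elected. All slices supporting her are spent on her.
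2. The unspent slices $(i,s)$, $i\in N$, are visited.

Between elections, the support of an open candidate is continuous and nondecreasing. Hence it never exceeds $q$, and it is below $q$ after step 1.

**Algorithm 1 (OSR).**

> Start with all candidates open and all slices unspent and unvisited.
>
> For each round $t=1,\dots,m-k$: perform $k+1$ sweeps, then eliminate the first open candidate in $L$.
>
> Return the $k$ candidates who were not eliminated.

**Lemma 2.** At most $k$ candidates are elected. Just before each elimination, there is an open candidate, and every unspent slice has the current set of closed candidates as its record.

*Proof.* Each election spends length $q$, and $(k+1)q>n$. So at most $k$ candidates are elected. At least $k+1$ candidates remain uneliminated just before any elimination, so one of them is open. One of the $k+1$ sweeps of the round contains no election. That sweep brings every record up to date, and later sweeps of the round change nothing. ∎

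**Example 1.** Let $k=2$ and $L=(x,y,c,z)$. For the following profile, $q=23/6$.

| Voters | Ballot |
|---|---|
| 4 | $x,y,z,c$ |
| 3 | $y,c,z,x$ |
| 1 | $c,z,y,x$ |
| 3 | $z,c,y,x$ |

In round 1, $x$ is elected at $s=23/24$, and the remaining $1/6$ of her votes go to $y$. Then $y$ has support $19/6$ and is eliminated. In round 2, $c$ is elected at $s=17/18$. Candidate $z$ ends with support $10/3$ and is eliminated. The outcome is $\{x,c\}$.

**Proposition 3.** OSR runs in polynomial time.

*Proof.* The positions of the at most $k$ elections cut $[0,1]$ into at most $k+1$ intervals. Apart from endpoints and the position of the current sweep, a voter's slices within one interval have the same state. So we can simulate each sweep interval by interval.

Within an interval and between elections, supports are linear in $s$ with integer slopes between 0 and $n$. Each election position solves one such linear equation. All numbers therefore have a common denominator that is $k(k+1)$ times a product of at most $k$ integers from $\{1,\dots,n\}$. There are $(m-k)(k+1)$ sweeps in total. ∎

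The rule treats voters symmetrically. It is not neutral, since $L$ matters even when there are no tied counts. If $L$ is drawn by lot before the vote, all guarantees below hold for every draw.

## 6 Proportional Representation and Candidate Monotonicity under OSR

**Theorem 1.** For every committee size $k$ and every fixed order $L$, OSR runs in polynomial time and has the following properties.

1. On weak orders, it satisfies generalised Strong-PSC, and hence generalised Droop-PSC.
2. On weak orders, it satisfies NCCM and later-no-harm.
3. On truncated ballots, including linear orders, it satisfies NSCM.

The theorem follows from Propositions 1 and 3 and Propositions 4–7 below.

### 6.1 Proportional Representation under OSR

**Proposition 4.** On weak orders, OSR satisfies generalised Strong-PSC.

*Proof.* Let $N',X,Z,\ell$ be as in Definition 4, with $|N'|>(\ell+|Z|)n/(k+1)$ and $X\not\subseteq W$. Since $|N'|\le n$, we have $\ell+|Z|\le k$. By (1), $|N'|\ge(\ell+|Z|)q$.

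Let $x$ be the last member of $X$ to be eliminated. If some voter in $N'$ does not list $x$, then $\bar X=C\setminus Z$, and so $|W\cap\bar X|\ge k-|Z|\ge\ell$. We may therefore assume that all voters in $N'$ list $x$.

Consider the moment just before $x$ is eliminated. We attribute each slice of each voter $i\in N'$ to a candidate in $\{x\}\cup Z\cup(W\cap\bar X)$.

Suppose that the slice was spent on $y$. At that time $x$ was open, so $x$ was not in its record. Hence $x\notin U_i(y)$, that is, $y\succsim_i x$. Thus $y\in Z$ or $y\in W\cap\bar X$, and we attribute the slice to $y$.

Suppose that the slice is unspent. By Lemma 2, it supports all of $i$'s most preferred open candidates. If these include $x$, attribute it to $x$. Otherwise attribute it to one of them, say $y$. Then $y\succ_i x$, so $y\in X\cup Z$. If $y\in X$, then $y$ is never eliminated, by the choice of $x$, and so $y\in W\cap\bar X$.

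Every candidate is attributed length at most $q$, and $x$ is attributed less than $q$. Therefore
$$(\ell+|Z|)q\le|N'|<\bigl(1+|Z|+|W\cap\bar X|\bigr)q,$$
which gives $|W\cap\bar X|\ge\ell$. ∎

### 6.2 Candidate Monotonicity under OSR

We call the counts before and after a change of ballots the *old run* and the *new run*. Both have the same schedule of sweeps, so we can compare them at the same moment.

**Proposition 5.** On weak orders, OSR satisfies NCCM.

*Proof.* Let a winner $c$ be reinforced without crossing another winner. Suppose that, up to some moment, $c$ is open and the runs have had the same elections, spent slices and eliminations. Then corresponding slices have the same records. By Lemma 1, at that moment:

- each other winner of the old run who is open is supported by the same slices in both runs;
- each open loser of the old run has at most as much support in the new run as in the old;
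- $c$ has at least as much support in the new run as in the old.

Consider the next step. Suppose that the old run elects $x\ne c$. Then $x$ is a winner of the old run, so she has support $q$ in both runs. Among the candidates before $x$ in $L$, only $c$ can have support $q$ in the new run. So the new run either elects $c$, or elects $x$ and spends the same slices.

If the old run elects $c$, so does the new run. If the old run elects nobody, the new run can elect only $c$. An elimination removes the same candidate in both runs, and she is not $c$, because $c$ wins the old run.

Thus the runs agree until the new run elects $c$, or they agree to the end. In either case $c$ wins the new run. ∎

**Corollary 1.** For $k=1$, OSR satisfies CM on weak orders. For dichotomous ballots and every $k$, a winner $c$ still wins after being added to approval sets, provided each changed ballot still disapproves of some candidate.

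*Proof.* For $k=1$, NCCM is CM. For the second statement, the change does not affect which slices support any candidate other than $c$. So the three comparisons in the proof of Proposition 5 hold, and that proof applies. ∎

**Proposition 6.** On weak orders, OSR satisfies later-no-harm.

*Proof.* Let voter $i$ reorder the candidates strictly below $c$. While $c$ is open, her slices support no candidate strictly below $c$. For every $x\succsim_i c$, the change affects neither $U_i(x)$ nor whether $x$ is listed. So the runs agree until $c$ is closed, or to the end, and $c$ has the same fate in both. ∎

The next proposition handles a winner who crosses other winners. Their elections may be delayed, so the two runs need not agree. We show that the delays cannot help any rival of $c$ unless one of those old winners is eliminated.

**Proposition 7.** Let the ballots be truncated before and after a winner $c$ is reinforced. If $c$ loses the new run, then so does some other winner $y$ of the old run. Moreover, $y$ precedes $c$ in $L$, and in the old run $y$ is elected in a round at whose end $c$ is still open.

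*Proof.* Suppose that $c$ loses the new run. Let $t$ be the first round in which the runs eliminate different candidates. Such a round exists, because only the new run eliminates $c$. We consider the period that ends just before the eliminations of round $t$. Throughout it, the runs have the same eliminations, and $c$ is open in the new run.

With truncated ballots, a slice moves down its voter's list. Append to every list a symbol $\bot$, which is always open and never elected. The movement is as follows.

- At its first visit, the slice *arrives* at the first entry of the list.
- On arriving at a closed candidate, it arrives at once at the next entry.
- On arriving at an open entry, it stays there. If that candidate is elected, the slice is spent. If she is eliminated, the slice arrives at the next entry on its next visit.

Call a moment *good* if every candidate closed in the new run is also closed in the old run, once the elections of that moment have been carried out.

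*Step 1. Suppose that a slice arrives at an entry $x\ne c$ in the new run at a moment $\tau$, and that all moments up to $\tau$ are good. Then it arrives at $x$ in the old run at the same moment.*

The slice has not passed $c$, since $c$ is open in the new run. If $x$ is a candidate, then $c$ is not above $x$ on the new ballot. By Lemma 1(c), the old and new lists agree up to and including $x$. If $x=\bot$, then the new ballot does not list $c$, so it is unchanged by Lemma 1(a).

We use induction along this common part of the lists. The claim is clear for the first entry. Let $w$ be the entry just before $x$, and suppose that the slice arrives at $w$ at the same moment in both runs.

If $w$ is then closed in the new run, she is also closed in the old run, and the slice arrives at $x$ at once in both.

If $w$ is then open in the new run, the slice can go on to $x$ only if $w$ is later eliminated. In that case the old run eliminates $w$ at the same time. So $w$ was open in the old run as well, and the slice waits at $w$ in both runs. In both it arrives at $x$ on its first visit after that elimination.

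*Step 2. Every moment of the period is good.*

Otherwise, consider the first moment $\tau$ that is not good. The eliminations agree, so at $\tau$ the new run elects a candidate $x\neq c$ who stays open in the old run. The slices spent on $x$ have length $q$ and arrived at $x$ before $\tau$. By Step 1, they arrived at $x$ in the old run too, and they are still there. So $x$ has support $q$ in the old run after the elections at $\tau$, which is impossible.

*Step 3. At the end of the period, $c$ is open in the old run.*

By Lemma 2, each slice is then spent, or at an open candidate, or at $\bot$. For an entry $x$, let $h(x)$ be the length of the slices that are at $x$ or spent on $x$ in the old run. Define $h'(x)$ likewise for the new run. Each of $h$ and $h'$ sums to $n$.

We claim that $h'(x)\le h(x)$ for every $x\neq c$.

- If $x$ is eliminated, both values are zero.
- If $x$ is elected in the old run, then $h'(x)\le q=h(x)$.
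- If $x$ is open in the old run, or $x=\bot$, the inequality follows from Steps 1 and 2.

Hence $h(c)\le h'(c)$. Since $c$ is open in the new run, $h'(c)<q$. So $c$ is not elected in the old run. She is not eliminated there either, since she wins it.

*Step 4. The candidate eliminated in round $t$ of the new run is the required $y$.*

Call this candidate $y$. By Step 2, every candidate open in the old run is open in the new run. If $y$ were open in the old run, she would therefore be its first open candidate in $L$, and both runs would eliminate her. This contradicts the choice of $t$.

So $y$ is closed in the old run. The earlier eliminations agree, so $y$ is elected there. By Step 3, $c$ is still open in the old run, so $y\neq c$. Finally, $y$ precedes $c$ in $L$, because $y$ is the first open candidate of the new run and $c$ is open in it. ∎

**Corollary 2.** On truncated ballots, OSR satisfies NSCM. Moreover, the following winners survive every reinforcement that keeps the ballots truncated: the winner who comes first in $L$, and every candidate elected in the first round in which an election occurs.

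The exception in Proposition 7 does occur.

**Proposition 8.** OSR does not satisfy CM.

*Proof.* In Example 1, let one of the first four voters move $c$ to the top. In round 1, the supports of $x,y,c,z$ are $3,3,2,3$, so $x$ is eliminated. In round 2, her votes elect $y$ and then $z$. The outcome changes from $\{x,c\}$ to $\{y,z\}$. ∎

Both winners lose in this example. So OSR, like EAR, also fails the weak candidate monotonicity of Aziz and Lee.

## 7 Other Rules

### 7.1 STV and Approval-STV

STV satisfies Strong-PSC (Aziz, Guo and Lederer, 2026). Delemazure and Peters (2024) extended STV to weak orders by letting a vote support all tied candidates at once, and proved that this extension satisfies generalised PSC. OSR borrows this treatment of ties. Proposition 4 adapts the usual budget argument for STV, which does not depend on which candidate below the quota is eliminated. STV eliminates a candidate of least support, and fails both NCCM and NSCM already for $k=1$.

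### 7.2 Phragmén's Ordered Method

On linear orders, the first sweep of OSR is essentially Phragmén's ordered method, stopped when the votes run out. That method is candidate monotone (Janson, 2016) but fails PSC. Peters (2024) turned it into a monotone lottery over PSC committees. The comparison of holdings in Proposition 7 is in the spirit of these monotonicity arguments. What it adds is a comparison that remains valid across eliminations and transfers.

### 7.3 Recent Proportional Rules

The Solid Coalition Refinement rule of Aziz et al. (2025) combines PSC with committee monotonicity, which is a different axiom from those studied here. It fails Strong-PSC. Aziz, Guo and Lederer (2026) prove that, for linear orders, some committee satisfies both Strong-PSC and rank-PJR+. That existence theorem makes no claim about candidate monotonicity, and our theorem makes none about rank-PJR+.

## 8 Conclusions

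| Property (linear orders) | STV | EAR | OSR |
|---|---|---|---|
| Droop-PSC | yes | yes | yes |
| Strong-PSC | yes | no | yes |
| Later-no-harm | yes | no | yes |
| NCCM (equivalently, RRCM) | no | yes | yes |
| NSCM | no | no | yes |
| CM for $k=1$ | no | yes | yes |
| CM | no | no | no |
| Neutral up to tie-breaking | yes | yes | no |
| Polynomial time | yes | yes | yes |

*Table 1: Properties of STV, EAR and OSR. All positive entries for OSR except NSCM extend to weak orders.*

OSR has the generalised Droop-PSC and NCCM guarantees of EAR. It also recovers Strong-PSC and later-no-harm from STV. On truncated ballots, it excludes every monotonicity failure in which the reinforced candidate alone is replaced.

We leave open whether NSCM can be obtained on all weak orders, and whether these guarantees can be had with a rule that is neutral up to ties. We have also not resolved the main question: whether some deterministic rule satisfies PSC and full candidate monotonicity for every committee size.
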